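# DPCC: A Two-Thirds Law for Weighted Decision-Preserving Calibration Coresets under Smoothed Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibration coreset for post-training quantization should lead to the same configuration as the pool it replaces. We determine, up to logarithmic factors, how small such a coreset can be when prices are additive over $d$ local choices, samples may be weighted, and mean prices are randomly perturbed as in smoothed analysis. Let $B\ge1$ bound the sample fluctuations relative to the perturbation. For every feasible family and every pool, with high probability, $\widetilde O((Bd)^{2/3})$ nonnegatively weighted samples have exactly the same optimal configuration as the pool. Here $\widetilde O$ hides logarithms, including that of the pool size. Such a coreset is found by polylogarithmically many linear programs whose separation oracle is the configuration search. The bound is tight up to logarithms for $B\le\sqrt d$. For constant $B$ it is polynomially smaller than the $d+1$ samples given by Carathéodory's theorem. In the same regime, there are instances on which equal weights need $\Omega(d)$ samples, certifying the decision by comparing price-gap distortion with the margin needs $\Omega(d)$, and uniform sampling needs $\Omega(d^2)$.

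## 1 Introduction

Post-training quantization (PTQ) uses calibration data to choose a bitwidth, a granularity and a transformation for every layer. In the price model of Qiu et al. (2026), each sample assigns a price to each of $d$ local choices, and the cheapest feasible combination is deployed. The PPCC paper (Anonymous, 2027) proposes to judge a calibration coreset by whether this decision survives.

PPCC shows that the decision survives if the distortion of pairwise price gaps is below the winning margin. It then selects samples by moment matching, and proves that its moment discrepancy is at most the expected discrepancy of a random subset. This gives no budget at which the decision is recovered.

General tools give two such budgets. Carathéodory's theorem reproduces all prices with $d+1$ weighted samples, and is also the basis of the exact convex data-selection bounds of Hanneke et al. (2025). For generic prices, the margin tolerates errors of order $1/d$ (Beier & Vöcking, 2006), so about $d^2$ random samples suffice. Appx. A discusses related work. Both arguments recover the whole price table to high accuracy, which raises the question: *can the exact decision be preserved with far fewer samples than there are prices?*

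Our **first** contribution is a positive answer for every feasible family (Thm. 4.1). Suppose that mean prices are randomly perturbed, and that sample fluctuations are on average at most $B$ times the perturbation scale. Then, with high probability, $\widetilde O((Bd)^{2/3})$ weighted samples preserve the optimum exactly. The pool can have arbitrary correlations and rare outliers. The family can be any subset of $\{0,1\}^d$, so the theorem also applies to scenario reduction for paths, matchings, tours and other binary programs with linear scenario costs. To our knowledge, this is the first bound sublinear in $d$ for exact decisions at this level of generality.

Our **second** contribution is a way to sparsify weights without leaving the region where a configuration is optimal (Sec. 3). We show that few such regions lie near a typical price table. A Metropolis walk then shows that a random doubling-or-deletion of weights can be made decision preserving by exempting few samples and slightly correcting the rest. This yields the Decision-Preserving Calibration Coreset (DPCC) algorithm (Alg. 1).

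Our **third** contribution is a matching lower bound, together with separations from the standard approaches (Thm. 5.1). For constant $B$, the worst-case sizes over pools of polynomial size are as follows.

| Coreset | Size for exact recovery |
|---|---|
| Chosen independently of the prices | $\Omega(d^2)$ |
| Equal weights | $\Omega(d)$ |
| Any weights, certified by PPCC's margin condition | $\Theta(d)$ |
| Any weights | $\widetilde\Theta(d^{2/3})$ |

## 2 Decision-Preserving Calibration Coresets

We first state the problem (Sec. 2.1) and then rewrite it geometrically (Sec. 2.2).

### 2.1 Problem Formulation

Index the local choices by $a\in[d]$. A configuration is an indicator vector $\alpha$ in a nonempty family $\mathcal F\subseteq\{0,1\}^d$. Sample $i\in[M]$ has a price table $p_i\in\mathbb R^d$. A probability vector $W$ on the pool gives the objective

$$\rho_W(\alpha)\triangleq f(\alpha)+\sum_{i=1}^M W_i\langle p_i,\alpha\rangle ,$$

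where $f:\mathcal F\to\mathbb R$ is any sample-independent term.

In PPCC, a choice is a layer together with a candidate, $\mathcal F$ is a budget constraint, and the price is $\frac12\langle \mathbf M_l(\alpha_l),\mathbf C_l(\mathbf x_i)\rangle$. As in that paper, the responses $\mathbf M_l$ are fixed before selection. Weighting the samples amounts to taking a weighted average of their activation covariances $\mathbf C_l(\mathbf x_i)$.

A *decision-preserving coreset* is a probability vector $W$ such that $\rho_W$ and the uniform pool objective have the same unique minimizer. Its size is $|\operatorname{supp}W|$.

**Assumption 2.1 (Smoothed Mean Prices).** The family $\mathcal F$, the term $f$, tables $p_i^0$ and scales $\sigma_a>0$ are fixed arbitrarily. The prices are
$$p_{ia}=p^0_{ia}+\sigma_a\xi_a,$$
where the $\xi_a$ are independent and have 1-Lipschitz log-densities, for example standard Laplace.

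The offset $\xi_a$ is shared by all samples, so only the pool mean $\bar p$ is random. Some genericity is needed for a sublinear bound (Appx. C). The fluctuations $z_i\triangleq((p_{ia}-\bar p_a)/\sigma_a)_a$ remain adversarial. Let $B\ge1$ satisfy

$$\frac1M\sum_{i=1}^M\|z_i\|_\infty\le B .$$

### 2.2 Decision Cells and Safe Directions

Fix a failure probability $\varepsilon\in(0,1/2)$. Throughout, $C$ denotes an absolute constant that may change between occurrences, and $C_0$ is a sufficiently large absolute constant. Set

$$\ell\triangleq\lceil\log(C_0MdB/\varepsilon)\rceil,\quad R\triangleq4\ell,\quad J\triangleq8\ell,\quad T\triangleq4(2RJ+1),\quad\Lambda\triangleq TBd .$$

To absorb outliers, let $b_i\triangleq\max\{B,\|z_i\|_\infty\}$ and define

$$y_i\triangleq z_i/b_i,\qquad \pi_i\triangleq b_i\Big/\sum_j b_j,\qquad\beta_i\triangleq B/b_i\le1 .$$

Let $Y\in[-1,1]^{d\times M}$ have columns $y_i$. Since $\sum_ib_i\le2MB$,

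$$Y\pi=0,\qquad\pi_i\ge\frac1{2M},\qquad\langle\beta,\pi\rangle\ge\frac12 .\tag{1}$$

None of these quantities depends on $\xi$.

The normalized mean table $c\triangleq(\bar p_a/(TB\sigma_a))_a$ has a law $\mu$ whose density $\varphi$ satisfies

$$|\log\varphi(u)-\log\varphi(u')|\le\Lambda\|u-u'\|_\infty .\tag{2}$$

For a nonzero vector $k\ge0$, the coreset $W_i=\beta_ik_i/\langle\beta,k\rangle$ has normalized table

$$c+\frac{Yk}{T\langle\beta,k\rangle}.\tag{3}$$

The *decision cell* $A_\alpha$ is the set of $u\in\mathbb R^d$ for which $\alpha$ minimizes $f(\alpha')+TB\sum_a\sigma_au_a\alpha'_a$ over $\alpha'\in\mathcal F$. The cells are closed convex polyhedra that cover $\mathbb R^d$. Outside finitely many hyperplanes, $c$ lies in a single cell $A_{\alpha(c)}$, and we consider only such $c$. The *safe directions* form the polyhedron

$$K(c)\triangleq\{x\in\mathbb R^M:\ c+Yx\in A_{\alpha(c)}\}.$$

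Products, absolute values and inequalities of vectors in $\mathbb R^M$ are taken coordinatewise.

## 3 Decision-Cell Analysis

A heuristic suggests the exponent. With $N$ samples, prices move by about $B/\sqrt N$ perturbation units. If layers are decided separately, about $Bd/\sqrt N$ of them are this close to a tie. The $N$ weights can control about $N$ comparisons, and the two counts balance at $N=(Bd)^{2/3}$.

A general family has no such list of near-ties, because a competitor can change many layers at once. We replace the list by a count of cells (Sec. 3.1), from which we derive two kinds of safe directions (Secs. 3.2 and 3.3). Fix a weight cap $0<\tau\le1/\ell$, which plays the role of $1/N$, and put

$$\kappa\triangleq\Lambda\sqrt{\tau\ell}+\ell .$$

### 3.1 Counting Nearby Decisions

Let $A_\alpha^\delta$ be the set of points within $\ell_\infty$-distance $\delta$ of $A_\alpha$.

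**Lemma 3.1 (Cell Counting).** *For every $\delta\ge0$,*
$$\sum_{\alpha\in\mathcal F}\mu(A_\alpha^\delta)\le e^{\Lambda\delta}.$$
*In particular, with probability at least $1-\varepsilon/2$, the configuration $\alpha(c)$ is the unique minimizer at every table within $\ell_\infty$-distance $\delta_0\triangleq\varepsilon/(4\Lambda)$ of $c$.*

**Remark.** The proof is in Appx. B.1. The second statement is a form of the isolation lemma. We use the first at much larger $\delta$, where the number of nearby decisions may be exponential but its logarithm is below the sample budget.

### 3.2 Raising the Weights of a Random Subset

**Lemma 3.2 (Cushion).** *Let $h\in[0,\tau]^M$ be independent of $c$, with independent, finitely valued coordinates and $\sum_i\mathbb Eh_i\le1$. With probability at least $1-2e^{-10\ell}$ over $(c,h)$, there exist $x\in K(c)$ and $E\subseteq[M]$ such that*
$$|E|\le40\kappa,\qquad h\mathbf 1_{E^c}-2\,\mathbb Eh\le x\le h .$$

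**Remark.** The proof is in Appx. B.2. A small multiple of this direction adds enough weight to absorb the corrections in the next lemma, which keeps all weights nonnegative.

### 3.3 Halving inside a Cell

**Lemma 3.3 (Safe Halving).** *There is an absolute constant $C_1$ with the following property. Fix $\eta\in(0,1/2]$, $t\ge\kappa$ and $h\in[0,\tau]^M$ with $\sum_ih_i\le2$. Call $c$ good for $h$ if, for every $0\le w\le h$, at least a $1-\eta$ fraction of sign vectors $\chi\in\{\pm1\}^M$ admit $x\in K(c)$ and $\theta\in[0,1]^M$ with*
$$|x-\theta w\chi|\le\eta h,\qquad\sum_i(1-\theta_i)\le C_1\eta^{-9}\ell\,t .$$
*Then $c$ is good for $h$ with probability at least $1-e^{-t}$.*

**Remark.** The proof is in Appx. B.3. Adding $w\chi$ doubles or deletes each weight, and $1-\theta_i$ measures how far sample $i$ is exempted. Only the envelope $h$ has to be fixed before $c$. The weights $w$ may depend on $c$, which allows the lemma to be iterated.

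## 4 Decision-Preserving Selection

**Algorithm Design.** Alg. 1 maintains output weights $k$, active weights $w$, and an envelope $h\ge w$ that depends only on the random signs. To *retire* sample $i$ means to add $w_i$ to $k_i$ and set $w_i=0$. A phase halves the active weights until none remain. The corrections made along the way form a remainder $w^+$, which the next phase processes. The expected mass of the envelope bound halves from phase to phase.

The parameters are

$$\tau=\ell^{-26}(Bd)^{-2/3},\qquad\eta=\frac1{32J^2},\qquad t_1=40\kappa,\qquad t_2=100\,C_1\eta^{-9}\ell^2\kappa .$$

---

**Algorithm 1** Decision-Preserving Calibration Coreset (DPCC)

Initialize $k\leftarrow0$, $w\leftarrow\pi$, $h\leftarrow\pi$.

For $r=0,\dots,R-1$, set $\lambda=2^{-r}$ and $w^+,h^+\leftarrow0$, and repeat the following step $J$ times.

1. For every $i$ with $h_i>\tau$, retire $i$ and set $h_i\leftarrow0$.
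2. Find $x\in K(c)$ and $\theta\in[0,1]^M$ with $\theta h-2\lambda\pi\le x\le h$ and $\sum_i(1-\theta_i)\le t_1$. Retire $E=\{i:\theta_i<1/2\}$, and put $h'=h\mathbf 1_{E^c}$.
3. Draw fresh uniform signs $\chi$. Find $x'\in K(c)$ and $\theta'\in[0,1]^M$ with $|x'-\theta'w\chi|\le\eta h'$ and $\sum_i(1-\theta'_i)\le t_2$. Put $E'=\{i:\theta_i'<1-\eta\}$, and reset $\theta'_i\leftarrow1$ outside $E'$.
4. Add $(x'-\theta'w\chi)+4\eta(x+2\lambda\pi)$ to $w^+$. Add $(h+\lambda\pi)/(4J)$ to $h^+$.
5. Set $w\leftarrow w(1+\theta'\chi)$, retire $E'$, and set $h\leftarrow h(1+\chi)$.

At the end of each phase, set $w\leftarrow w^+$ and $h\leftarrow h^+$.

**Return** $W_i=\beta_ik_i/\langle\beta,k\rangle$. The algorithm fails if a linear program is infeasible or $k=0$.

---

The algorithm solves $2RJ=O(\ell^2)$ linear programs in $2M$ variables, choosing solutions by a fixed rule. One configuration search at the table $c+Yx$ either verifies $x\in K(c)$ or returns a violated constraint. This is the separation oracle that the ellipsoid method requires (Grötschel et al., 1988). For PPCC's problem with polynomially bounded integer deployment costs, the search is a polynomial-time dynamic program.

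**Theoretical Analysis.** The following theorem is our main result.

**Theorem 4.1 (Two-Thirds Law).** *Under Assump. 2.1, with probability at least $1-\varepsilon$ over $\xi$, there is a decision-preserving coreset of size at most*
$$41\,\ell^{26}\,(Bd)^{2/3},$$
*and Alg. 1 returns one with probability at least $1/2$ over its own randomness.*

**Remark.** The proof is in Appx. B.4. About $1/\tau$ samples are retired at the cap, and $\widetilde O(Bd\sqrt\tau)$ are retired as exceptions. The choice of $\tau$ balances these counts. We have not optimized the power of $\ell$.

The guarantee extends to deployment whenever the pool is accurate enough. Suppose the deployment mean table differs from $\bar p$ by at most $\varepsilon\sigma_a/(4d)$ in each entry. It is then within $\delta_0$ of $c$ after normalization, so on the event used in the proof, the coreset also selects the deployment optimum.

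## 5 Lower Bounds and Separations

All lower bounds hold already for $L$ layers with two options of equal cost, as in a choice between two transformations. Thus $d=2L$ and every combination is feasible. Take $f=0$, $\sigma_a=1$ and Laplace offsets.

In the *random-sign pool*, option 0 has unperturbed price 0. Option 1 in layer $l$ has unperturbed price $\frac B2(g_{il}-\bar g_l)$, where the $g_{il}$ are independent uniform signs and $\bar g_l$ is their pool mean.

Following PPCC, with the pool as reference, the *price-gap distortion* of $W$ is the largest decrease of a positive gap between two configurations. The *margin* is the gap between the best and second-best configurations.

**Theorem 5.1 (Lower Bounds).** *There is an absolute constant $c_0>0$ such that, for $B\ge1$, $L\ge1/c_0$, $N\ge1$ and $M\ge2N$, each of the following holds with probability at least $0.9$ over the pool and $\xi$. Parts (a)–(c) concern the random-sign pool.*

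*(a) If $N\log(eM/N)\le c_0L\min\{1,B/\sqrt N\}$, no coreset of size at most $N$ is decision preserving.*

*(b) If $N\log(eM/N)\le c_0L$, every coreset of size at most $N$ has price-gap distortion larger than the margin.*

*(c) If $N\le c_0(BL)^2$, a given coreset of size at most $N$, chosen independently of the prices, is not decision preserving.*

*(d) If $N\le c_0BL$, then for a certain fixed pool of size $2N$ with fluctuation bound $B$, no equal-weight coreset of size at most $N$ is decision preserving.*

**Remark.** The proof is in Appx. B.5. Combine part (a) at $M=2N$ with Thm. 4.1 and Carathéodory's theorem. Over pools of polynomial size, the optimal worst-case coreset size is then
$$\widetilde\Theta\big(\min\{d,\ (Bd)^{2/3}\}\big).$$
By part (b), no selector can reach this size at constant $B$ by enforcing the sufficient condition in PPCC's Lem. 2.1. By part (d), the weights cannot be dispensed with.

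## 6 Conclusion

With weights and smoothed mean prices, the exact optimum of any additive configuration problem is preserved by $\widetilde O((Bd)^{2/3})$ samples, and the exponent is optimal. For constant $B$, preserving the decision is polynomially cheaper than preserving price gaps to within the margin. The result is asymptotic: its logarithmic factors are too large to prescribe a calibration budget for current models. It concerns the additive price objective with fixed responses, and does not cover the exact KL objective or quantizers refitted on the coreset.

## Reproducibility Statement

This work contains no experiments. Appx. B proves every numbered result.

## A Related Work

**Calibration Selection.** Existing selectors target lexical diversity (Monaco et al., 2026) or coverage of outlier channels (Shihab et al., 2026). We take the price model from Qiu et al. (2026) and the goal of decision preservation from PPCC. Our setting differs from PPCC's in allowing weights and assuming smoothed means.

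**Coresets and Scenario Reduction.** Approximate Carathéodory theorems (Althöfer, 1994; Mirrokni et al., 2017) approximate a mean in norm, and Wasserstein scenario reduction (Rujeerapaiboon et al., 2017) approximates a distribution. Thm. 5.1(b) shows that uniform control of the errors does not certify our decisions at sublinear size. Hanneke et al. (2025) recover the optimum of continuous convex problems with a number of weighted samples linear in the dimension. Prabhu et al. (2026) obtain smaller clustering coresets by protecting only good solutions, with approximate guarantees.

**Decision-Sufficient Information.** Bennouna et al. (2025), Ye et al. (2026) and Ye & Bennouna (2026) study the cost measurements and reformulations that preserve optima throughout a prior set of costs. Their complexity measure is the dimension spanned by the reachable optima. We select samples for one typical cost vector and need no bound on that dimension.

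**Sources of the Techniques.** The perturbation model follows Spielman & Teng (2004) and Beier & Vöcking (2006). The shift in Lem. 3.1 adapts Ta-Shma's (2015) proof of the isolation lemma of Mulmuley et al. (1987). Lem. 3.2 uses the density-increment argument of Göös et al. (2016) and Alweiss et al. (2021). Lem. 3.3 combines Tweedie's identity (Efron, 2011), the Metropolis rule (Metropolis et al., 1953) and the coupling behind the contraction principle (Ledoux & Talagrand, 1991). Sparsification by repeated random halving is classical; see Talagrand (1990).

## B Proofs

### B.1 Proof of Lem. 3.1

*Proof.* Let $s_\alpha=\mathbf 1-2\alpha\in\{\pm1\}^d$. Suppose $u+v\in A_\alpha$ with $\|v\|_\infty\le\delta$. Moving from $u+v$ to $u+\delta s_\alpha$ weakly lowers every price that $\alpha$ uses and weakly raises every other price. So $\alpha$ remains optimal, and $A_\alpha^\delta\subseteq A_\alpha-\delta s_\alpha$. By (2), $\mu(A_\alpha^\delta)\le e^{\Lambda\delta}\mu(A_\alpha)$. Summing over $\alpha$ proves the inequality.

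The number of cells within distance $\delta_0$ of $c$ is at least 1 and has mean at most $e^{\varepsilon/4}$. It therefore exceeds 1 with probability at most $e^{\varepsilon/4}-1\le\varepsilon/2$. □

### B.2 Proof of Lem. 3.2

*Proof.* Let $Z(h)=Y(h-\mathbb Eh)$, $\delta=13\sqrt{\tau\ell}$ and $t=40\kappa$. Each coordinate of $Z$ is a sum of independent centered terms bounded by $\tau$, with total variance at most $\tau$. Since $\delta\le13$, Bernstein's inequality gives
$$\Pr(\|Z\|_\infty>\delta)\le2d\,e^{-15\ell}\le e^{-10\ell}.$$

For $\alpha\in\mathcal F$ and $u\in\mathbb R^d$, let $\mathcal G_{\alpha,u}$ be the set of values of $h$ for which three conditions hold: $\|Z(h)\|_\infty\le\delta$; the table $c=u-Z(h)$ has unique minimizer $\alpha$; and the conclusion of the lemma fails for $(c,h)$. We claim that $\Pr(h\in\mathcal G_{\alpha,u})\le2^{-t}$.

Suppose not. Choose a set $E$ and values $v_E$ of positive probability that maximize
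$$2^{-|E|}\Pr(h\in\mathcal G_{\alpha,u}\mid h_E=v_E).$$
Comparison with $E=\varnothing$ shows that $|E|\le t$. Let $Q$ be the law of $h$ given $h\in\mathcal G_{\alpha,u}$ and $h_E=v_E$. For $i\notin E$ and any value $v$ of $h_i$, independence and maximality give
$$\frac{Q(h_i=v)}{\Pr(h_i=v)}=\frac{\Pr(h\in\mathcal G_{\alpha,u}\mid h_E=v_E,\ h_i=v)}{\Pr(h\in\mathcal G_{\alpha,u}\mid h_E=v_E)}\le2 .$$
Hence the mean $\bar h$ of $Q$ equals $v_E$ on $E$ and satisfies $0\le\bar h_i\le2\mathbb Eh_i$ outside $E$.

Take any $h$ in the support of $Q$, and put $c=u-Z(h)$ and $x=h-\bar h$. Then $c+Yx=u-Z(\bar h)$ is an average of points of $A_\alpha$, so $x\in K(c)$. Thus $(x,E)$ satisfies the conclusion for $(c,h)$, contradicting $h\in\mathcal G_{\alpha,u}$.

The set $\mathcal G_{\alpha,u}$ is empty unless $u\in A_\alpha^\delta$. Substitute $u=c+Z(h)$, and apply (2), the claim and Lem. 3.1. The probability of failure with $\|Z\|_\infty\le\delta$ is
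$$\sum_\alpha\int\mathbb E_h\big[\varphi(u-Z(h))\mathbf 1\{h\in\mathcal G_{\alpha,u}\}\big]\,du\le e^{\Lambda\delta}2^{-t}\sum_\alpha\mu(A_\alpha^\delta)\le e^{2\Lambda\delta}2^{-t}\le e^{-10\ell}.$$
□

### B.3 Proof of Lem. 3.3

*Proof.* Let $\mathcal B$ be the set of tables that are not good for $h$. It is semialgebraic and hence measurable. Suppose that $\mu(\mathcal B)>e^{-t}$. We find a good table in $\mathcal B$, which is a contradiction. Set
$$\nu=\lceil4/\eta\rceil,\qquad s=\frac{\eta^2}{36\sqrt\ell},\qquad v_i=h_iy_i,$$
and let $D$ be the matrix with columns $v_i$.

**Step 1: Smooth the bad set.** Draw $X$ from $\mu$ conditioned on $\mathcal B$, and write $\hat\alpha=\alpha(X)$. Draw $G\sim\mathcal N(0,I_M)$ independently, and put $V=X+sDG$. Let $\gamma$ be the density of $G$. The pairs $(\hat\alpha,X)$ and $(\hat\alpha,V)$ have densities
$$q_\alpha(u)=\frac{\varphi(u)\mathbf 1\{u\in\mathcal B\cap A_\alpha\}}{\mu(\mathcal B)},\qquad g_\alpha(u)=\int q_\alpha(u-sD\omega)\gamma(\omega)\,d\omega .$$

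Let $\widehat G=\mathbb E[G\mid\hat\alpha,V]$. We show that
$$\mathbb E\|\widehat G\|_2^2\le14t .\tag{4}$$
Any law with mean $m$ has KL divergence at least $\|m\|_2^2/2$ from $\gamma$, by the variational formula applied to $\langle m,\cdot\rangle$. Given $(\hat\alpha,V)=(\alpha,u)$, the law of $G$ has density $q_\alpha(u-sD\omega)/g_\alpha(u)$ relative to $\gamma$. Therefore
$$\tfrac12\mathbb E\|\widehat G\|_2^2\le\mathbb E\log\frac{q_{\hat\alpha}(X)}{g_{\hat\alpha}(V)} .$$

Define $\psi_\alpha(u)=\frac12\varphi(u)e^{-2\Lambda\operatorname{dist}_\infty(u,A_\alpha)}$. Lem. 3.1 gives
$$\sum_\alpha\int\psi_\alpha=\int_0^\infty\Lambda e^{-2\Lambda\delta}\sum_\alpha\mu(A_\alpha^\delta)\,d\delta\le1 .$$
By Jensen's inequality, $\mathbb E\log(\psi_{\hat\alpha}(V)/g_{\hat\alpha}(V))\le0$. Using (2) and $X\in A_{\hat\alpha}$, we obtain
$$\tfrac12\mathbb E\|\widehat G\|_2^2\le\mathbb E\log\frac{q_{\hat\alpha}(X)}{\psi_{\hat\alpha}(V)}\le t+\log2+3\Lambda\,\mathbb E\|sDG\|_\infty .$$
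Each coordinate of $DG$ is Gaussian with variance at most $\|h\|_2^2\le2\tau$. Hence $\mathbb E\|sDG\|_\infty\le2\sqrt{\tau\ell}$, and the right side is at most $t+6\kappa\le7t$. This proves (4).

A change of variables gives
$$g_\alpha(u+rv_i)=\int q_\alpha(u-sD\omega)\,\gamma(\omega+re_i/s)\,d\omega .$$
Since $q_\alpha$ is bounded, $g_\alpha$ is smooth along each line in direction $v_i$. It is either positive everywhere or zero everywhere on that line. Writing $\partial_i$ for the derivative in $r$ at 0, we have $\partial_ig_\alpha=-g_\alpha\widehat G_i/s$, and so
$$\sum_\alpha\int(\partial_i\sqrt{g_\alpha})^2=\frac{\mathbb E\widehat G_i^2}{4s^2}.\tag{5}$$

**Step 2: The density is nearly flat in most directions.** Fix $i$ and $\alpha$. The *window* at $u$ is the segment $\{u+rv_i:0\le r\le\nu\}$. Call it *flat* if the minimum of $g_\alpha$ on it is at least $1-1/\nu$ times the maximum. Let $\vartheta_i(\alpha,u)$ be the fraction of $j\in\{0,\dots,\nu-1\}$ for which the window at $u-jv_i$ is flat.

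Let $H_\alpha(u)$ be the maximum of $g_\alpha$ on the window at $u$. On a window that is not flat, $\sqrt{g_\alpha}$ varies by at least $\sqrt{H_\alpha(u)}/(2\nu)$. Cauchy–Schwarz then gives
$$H_\alpha(u)\le4\nu^3\int_0^\nu(\partial_i\sqrt{g_\alpha})^2(u+rv_i)\,dr .$$
Translate the integral for each $j$, and then use (5):
$$\mathbb E[1-\vartheta_i(\hat\alpha,V)]\le\sum_\alpha\int H_\alpha(u)\mathbf 1\{\text{the window at }u\text{ is not flat}\}\,du\le\frac{\nu^4}{s^2}\mathbb E\widehat G_i^2 .\tag{6}$$

**Step 3: Walk without changing the law.** For $g_\alpha(u)>0$, define
$$P_i^+(\alpha,u)=\min\Big\{1,\frac{g_\alpha(u+v_i)}{g_\alpha(u)}\Big\}\,\vartheta_i(\alpha,u),$$
$$P_i^-(\alpha,u)=\min\Big\{1,\frac{g_\alpha(u-v_i)}{g_\alpha(u)}\Big\}\,\vartheta_i(\alpha,u-v_i).$$
These satisfy detailed balance:
$$g_\alpha(u)P_i^+(\alpha,u)=g_\alpha(u+v_i)P_i^-(\alpha,u+v_i).$$

Every window counted by $\vartheta_i(\alpha,u)$ contains both $u$ and $u+v_i$. So in each definition, the minimum is at least $1-1/\nu$ whenever the factor after it is positive. Also $|\vartheta_i(\alpha,u)-\vartheta_i(\alpha,u-v_i)|\le1/\nu$. It follows that
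$$|P_i^\pm(\alpha,u)-\vartheta_i(\alpha,u)|\le2/\nu\le\eta/2 .\tag{7}$$

Start at $V^0=V$ and keep $\hat\alpha$ fixed. For $i=1,\dots,M$, draw a uniform sign $\tilde\chi_i$, then draw $I_i\in\{0,1\}$ with mean $P_i^{\tilde\chi_i}(\hat\alpha,V^{i-1})$, and set
$$V^i=V^{i-1}+I_i\tilde\chi_iv_i,\qquad\Theta_i=\vartheta_i(\hat\alpha,V^{i-1}).$$
By detailed balance, each $(\hat\alpha,V^i)$ has the law of $(\hat\alpha,V)$.

Finally, draw $G'$ from the conditional law of $G$ given $(\hat\alpha,V)$, evaluated at $(\hat\alpha,V^M)$. Then $(\hat\alpha,V^M,G')$ has the law of $(\hat\alpha,V,G)$. In particular, $G'$ is standard Gaussian and $V^M-sDG'\in A_{\hat\alpha}$ almost surely. The last statement says that
$$\tilde x\triangleq h\,\big(I\tilde\chi+s(G-G')\big)\in K(X).\tag{8}$$

**Step 4: Steer by averaging.** Put $F_1=\sum_i(1-\Theta_i)$ and $F_2=\|G\|_\infty+\|G'\|_\infty$. By (4) and (6), $\mathbb EF_1\le14t\nu^4/s^2$. Also $\mathbb EF_2\le3\sqrt\ell$. By Markov's inequality there is a table $c\in\mathcal B$ such that, given $X=c$, (8) holds almost surely and
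$$\mathbb EF_1\le42t\nu^4/s^2,\qquad\mathbb EF_2\le9\sqrt\ell .$$
Condition on $X=c$ from now on.

Fix any $0\le w\le h$. Generate $\tilde\chi$ by first drawing uniform signs $\chi$, and then drawing the $\tilde\chi_i$ independently with means $w_i\chi_i/h_i$, where $0/0=0$. The vector $\tilde\chi$ is still uniform, so the law of the walk is unchanged. Define
$$x=\mathbb E[\tilde x\mid\chi],\qquad\theta=\mathbb E[\Theta\mid\chi].$$
By (8) and convexity, $x\in K(c)$.

Given $\chi$, the sign $\tilde\chi_i$ is independent of the walk before step $i$. By (7), $\mathbb E[I_i\tilde\chi_i\mid\chi]$ is therefore within $\eta/2$ of $\theta_iw_i\chi_i/h_i$. Hence
$$|x_i-\theta_iw_i\chi_i|\le h_i\big(\eta/2+s\,\mathbb E[F_2\mid\chi]\big).$$
By Markov's inequality, at least a $1-\eta$ fraction of the vectors $\chi$ satisfy both
$$s\,\mathbb E[F_2\mid\chi]\le\frac{18s\sqrt\ell}{\eta}=\frac\eta2,\qquad\sum_i(1-\theta_i)=\mathbb E[F_1\mid\chi]\le\frac{84t\nu^4}{\eta s^2}\le C_1\eta^{-9}\ell t .$$
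The table $c$ was chosen before $w$, so it is good for $h$. This contradicts $c\in\mathcal B$. □

### B.4 Proof of Thm. 4.1

*Proof.* **The envelopes.** The updates of $h$ and $h^+$ involve only $\pi$ and the signs, so we define them whether or not the algorithm fails. Coordinate $i$ depends only on the signs for sample $i$. Every envelope is therefore independent of $c$ and has independent, finitely valued coordinates.

Throughout phase $r$ we have $\mathbb Eh\le\lambda\pi$. Indeed, lines 1 and 5 do not increase the mean, and line 4 gives $\mathbb Eh^+\le\lambda\pi/2$ at the end of the phase.

Line 4 also gives $h^+\ge\lambda\pi/4$ at the end of the phase. By (1), every phase starts with $h_i\ge2^{-R}/(2M)$. A coordinate that is nonzero after $J-1$ steps has been doubled $J-1$ times, so it exceeds 1 and is removed in line 1. Thus $h=0$ after the $J$ steps.

**Nonnegativity.** Suppose the linear programs are feasible. The inequality $0\le w\le h$ is preserved within a phase, because line 5 multiplies $w$ and $h$ by the same factor outside $E'$ and retires $E'$. All retired weights are nonnegative.

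After line 2 we have $w\le h'$. So after the reset in line 3,
$$|x'-\theta'w\chi|\le2\eta h',\qquad\tfrac12h'\le x+2\lambda\pi\le h+2\lambda\pi .$$
The increment of $w^+$ in line 4 therefore lies between $0$ and $8\eta(h+\lambda\pi)$. The upper bound is at most the increment of $h^+$. Hence $0\le w^+\le h^+$, and the invariant passes to the next phase. No weight is lost between phases, since $w=0$ when $h=0$.

Each step changes $k+w+w^+$ by $x'+4\eta x+8\eta\lambda\pi$. Since $Y\pi=0$, the final vectors satisfy
$$Yk=\sum_{\text{steps}}(Yx'+4\eta Yx)-Yw .\tag{9}$$

**Feasibility.** Consider the envelope $h$ after line 1 of a given step, and the following three events.

- The conclusion of Lem. 3.2 holds. This fails with probability at most $2e^{-10\ell}$.
- $\sum_ih_i\le2$. By Bernstein's inequality, this fails with probability at most $e^{-3/(8\tau)}\le e^{-10\ell}$.
- The table $c$ is good for $h\mathbf 1_{E^c}$, with $t=100\kappa\ell$, for every $E$ of size at most $80\kappa$. There are at most $(M+1)^{80\kappa}\le e^{80\kappa\ell}$ such sets. Given any $h$ with $\sum_ih_i\le2$, Lem. 3.3 shows that this fails with probability at most $e^{-20\kappa\ell}\le e^{-10\ell}$.

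Over all $RJ$ steps, the total failure probability is at most $4RJe^{-10\ell}\le\varepsilon/40$. By Markov's inequality, outside a set of tables of measure $\varepsilon/2$, the failure probability given $c$ is at most $0.05$. Fix such a $c$ that also satisfies the isolation statement of Lem. 3.1. These tables have measure at least $1-\varepsilon$. All remaining probabilities are over the signs.

The first event makes line 2 feasible, with $\theta$ the indicator of the complement of the set in Lem. 3.2. Any solution of line 2 has $|E|\le2t_1=80\kappa$, so the third event makes $c$ good for $h'$. The vectors $w$ and $h'$ are determined before $\chi$ is drawn. When $c$ is good for $h'$, line 3 therefore fails with conditional probability at most $\eta$. So all the programs are feasible except with probability $0.05+RJ\eta<0.07$.

**Size.** Call a sample *exceptional* if it ever lies in $E$ or $E'$. We have $T\le260\ell^2$, and so $\kappa\le C\ell(Bd)^{2/3}$. The number of exceptional samples is at most
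$$RJ(2t_1+t_2/\eta)\le C\ell^{24}\kappa\le C\ell^{25}(Bd)^{2/3}\le\frac1{16\tau},\tag{10}$$
where the last inequality holds because $C_0$, and hence $\ell$, is large.

Within a phase, $h_i$ is a nonnegative martingale until line 1 removes it. It exceeds $\tau$ with probability at most $\lambda\pi_i/\tau$. Line 1 thus retires at most $2/\tau$ samples in expectation over all phases, and at most $40/\tau$ with probability at least $0.95$. In that case $|\operatorname{supp}k|\le41/\tau$, which is the claimed size.

**Total weight.** Let $\pi_i^*$ be the value of $h_i$ when line 1 removes it in phase 0, and let $\pi_i^*=0$ if this never happens. These variables are independent, and $\mathbb E\pi_i^*=\pi_i$ by optional stopping. If $\pi_i>\tau$, then $\pi_i^*$ is constant. Otherwise $\pi_i^*\le2\tau$. So $\langle\beta,\pi^*\rangle$ has mean at least $1/2$ and variance at most $2\tau$. By Chebyshev's inequality, it is at least $3/8$ except with probability $128\tau\le0.05$.

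In phase 0, $w_i=h_i$ until $i$ is first retired. Hence $k_i\ge\pi_i^*$ unless $i$ was first retired as an exception, in which case $\pi_i^*\le2\tau$. By (10),
$$\langle\beta,k\rangle\ge\frac38-\frac{2\tau}{16\tau}=\frac14 .$$

**The decision.** The final envelope has expected total mass at most $2^{-R}$. With probability at least $0.95$,
$$\|Yw\|_\infty\le\sum_ih_i\le20\cdot2^{-R}\le\delta_0 .$$
The last inequality uses $2^R=16^\ell$ and $\Lambda/\varepsilon\le260\ell^2e^\ell/C_0$. By Lem. 3.1, $\alpha(c)$ is then the unique minimizer at $c-Yw$.

We have $T\langle\beta,k\rangle\ge2RJ+1$. By (9), the coreset table (3) is thus a convex combination of $c$, the points $c+Yx$ and $c+Yx'$ from all steps, and $c-Yw$. All of these lie in $A_{\alpha(c)}$, and the last has a positive coefficient. Therefore $\alpha(c)$ is the unique minimizer for the coreset.

The failure probabilities sum to less than $0.07+3\cdot0.05<1/2$. □

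### B.5 Proof of Thm. 5.1

*Proof.* Let $\zeta_l$ be the offset of option 1 minus that of option 0 in layer $l$. The $\zeta_l$ are independent with density $(1+|x|)e^{-|x|}/4$, which is at least $1/6$ on $[-1,1]$.

Write $g_l=(g_{il})_i$. In the random-sign pool, the gap between the two options under $W$ is
$$\zeta_l+\tfrac B2\langle g_l,v\rangle,\qquad v=W-\tfrac1M\mathbf 1 .$$
If $W$ has size at most $N$, then $\|v\|_2^2=\|W\|_2^2-1/M\ge1/(2N)$.

Say that layer $l$ *drops* under $W$ if $\langle g_l,v\rangle\le-1/(2\sqrt N)$. Its gap then decreases by at least $B/(4\sqrt N)$. Since $\mathbb E\langle g_l,v\rangle^4\le3\|v\|_2^4$, the Paley–Zygmund inequality and symmetry show that a layer drops under a fixed $W$ with probability at least $1/24$.

We use the $\epsilon$-net bound of Blumer et al. (1989). If every set in a class has probability at least $\epsilon$, then $n\ge8/\epsilon$ independent points miss some set with probability at most $2\Pi(2n)2^{-\epsilon n/2}$, where $\Pi$ is the growth function of the class.

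Apply this to the sets of sign vectors that drop under $W$. For a fixed support, dropping is an affine inequality in $N$ weights, so the class has VC dimension at most $N$. Summing over supports gives
$$\Pi(2n)\le(eM/N)^N(2en/N)^N .$$
Consequently:

$(*)$ For any fixed set of at least $CN\log(eM/N)$ layers, with probability at least $0.99$, every coreset of size at most $N$ makes one of them drop.

The sets used below depend only on $\zeta$, which is independent of the signs.

(a) Let $\delta=\min\{1,B/(4\sqrt N)\}$. The number of layers with $0<\zeta_l<\delta$ is binomial with mean at least
$$L\delta/6\ge N\log(eM/N)/(24c_0).$$
For small $c_0$, there are enough of them for $(*)$ with probability at least $0.99$. Any such layer that drops changes its preferred option.

(b) With probability at least $0.99$, there are enough layers with $\zeta_l>0$ for $(*)$. Every coreset of size at most $N$ then decreases some positive gap by at least $B/(4\sqrt N)\ge1/(4\sqrt L)$. The margin is $\min_l|\zeta_l|$, which is at most $20/L$ with probability at least $0.99$. For small $c_0$, we have $20/L<1/(4\sqrt L)$.

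(c) For fixed $W$, each layer independently has $0<\zeta_l<\delta$ and drops with probability at least $\delta/144$. Also $L\delta\ge\min\{1/c_0,1/(4\sqrt{c_0})\}$. For small $c_0$, some layer changes its option with probability at least $0.9$.

(d) Take $M=2N$. Give sample 1 the unperturbed price $B$ for option 1 in every layer, and set all other unperturbed prices to 0. An equal-weight coreset of size at most $N$ has $W_1=0$ or $W_1\ge1/N$. It therefore shifts all gaps by a common amount of absolute value at least $B/(2N)$.

Let $\delta'=\min\{1,B/(2N)\}$, so that $L\delta'\ge1/(2c_0)$. For small $c_0$, with probability at least $0.9$, some $\zeta_l$ lies in $(0,\delta')$ and another lies in $(-\delta',0)$. One of these two layers changes its option. □

## C Additional Discussion

**Genericity is necessary.** In the random-sign pool with $M=2N$, replace every $\zeta_l$ by a fixed positive number smaller than $B/(4\sqrt N)$. Statement $(*)$, applied to all layers, gives a pool with a unique optimum and no decision-preserving coreset of size $N$, for some $N=\Omega(d)$. Without a genericity assumption, Carathéodory's bound is therefore optimal up to a constant.

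**Gaussian offsets.** Replace the tails of the standard Gaussian log-density beyond $\pm r$ by their tangent lines, and renormalize. For $r=O(\sqrt{\log(d/\varepsilon)})$, the result has an $r$-Lipschitz log-density and is within total variation distance $\varepsilon/d$ of the Gaussian. Rescaling $\sigma_a$ to $\sigma_a/r$ shows that Thm. 4.1 holds for Gaussian offsets, with $B$ replaced by $rB$ and failure probability $2\varepsilon$.
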